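\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath}
\usepackage[numbers,sort&compress]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}
\title{Finite-horizon Continuous-time Markov Decision Processes with Shared Budgets: Rates for the Linear Programming Relaxation at Noncritical Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ copies of a finite-horizon continuous-time Markov decision process which must respect common budgets at every instant and on every sample path. We estimate the gap between their optimal cost per copy and the value of the linear program in which the budgets hold only in expectation. Each copy has $n\geq2$ states, finitely many actions, nonnegative consumptions and an idle action. In discrete time the gap can be of order $M^{-1/2}$ on an open set of data. We show that continuous time behaves differently unless the budget vector is \emph{critical}. For unichain models the critical vectors lie in finitely many hyperplanes, which do not depend on the cost, the horizon or the initial distribution.

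At a noncritical budget the gap is $o(M^{-1/2})$ for every cost and every positive initial distribution. Suppose also that the consumptions are in general position, as they always are for two-action restless bandits. Then a deterministic Markov policy achieves $O(M^{-n/(2n-2)})$ for all costs and initial distributions, and $O(1/M)$ for almost all of them. No nondegeneracy, uniqueness or regularity of the solution of the linear program is assumed. A controlled birth and death system shows that both exponents are best possible, and that the first bound can fail without general position.
\end{abstract}

\section{Introduction}\label{sec1}

Constrained continuous-time Markov decision processes (CTMDPs) describe the use of scarce resources in queueing, maintenance and communication systems. On a finite horizon they can be solved by a linear program over occupation measures; see Wei and Chen \cite{wc} and Guo, Huang and Zhang \cite{ghz}. The constraints of such a program hold in expectation, whereas a repair crew or a bank of servers is limited at all times and on all sample paths. The usual justification is that the resource is shared by a large number $M$ of similar processes. The linear program, with its constraints imposed at each time, then gives a lower bound on the optimal cost per process. The gap is at most of order $M^{-1/2}$, the size of the random fluctuations of the population. We ask three questions:
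\begin{itemize}
\item[(i)] When is the gap of smaller order than the fluctuations?
\item[(ii)] How large can it be in that case?
\item[(iii)] How large is it for typical data?
\end{itemize}

Such systems are called weakly coupled MDPs \cite{ad}, or restless bandits \cite{wh} when there are two actions and one budget. Their finite-horizon theory has been developed mainly in discrete time. The order $M^{-1/2}$ is achieved by the index policies of Brown and Smith \cite{bs}. Zhang and Frazier \cite{zf} and Gast, Gaujal and Yan \cite{ggy,ggy2} obtain $O(1/M)$ or better under a nondegeneracy condition on a solution of the linear program. Yan, Wang and Ying \cite{ywy} give degenerate instances whose gap is of exact order $M^{-1/2}$. This obstruction can survive every small perturbation of the data (see Remark \ref{rem4.1}).

In continuous time, the asymptotic results of \cite{ww,ver,ggy3} concern the average cost and assume a global attractor. Recent $O(1/M)$ results for the average criterion in discrete time \cite{hong} also need additional conditions. For finite-state mean field control on a finite horizon, the general rate is $M^{-1/2}$ \cite{cec}. For controlled diffusions, the rate $1/M$ on an open dense set is proved in \cite{cjms} for smooth, strictly convex Hamiltonians. Hard budgets lead instead to a Hamiltonian which is piecewise linear in both the state and the costate.

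In this paper the state and action spaces are finite, with $n\geq2$ states. Consumptions are nonnegative, and each state has an idle action. We introduce a set of \emph{critical} budget vectors, defined by linear algebra from the transition rates and consumptions alone. In a unichain model it lies in finitely many hyperplanes. If there is only one budget, it consists of the long-run consumptions of the deterministic stationary policies (see Lemma \ref{lem3.1}). For noncritical budgets we prove the following.
\begin{itemize}
\item[(i)] The gap is $o(M^{-1/2})$ for every cost, horizon and positive initial distribution (see Theorem \ref{thm4.1}).
\item[(ii)] If the consumptions are in general position, the gap is $O(M^{-n/(2n-2)})$ for every cost, horizon and initial distribution (see Theorem \ref{thm5.1}).
\item[(iii)] Under the same condition, for each horizon, the gap is $O(1/M)$ for almost every pair of a cost and an initial distribution (see Theorem \ref{thm5.2}).
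\end{itemize}
For one budget, general position means that different actions in a state consume different amounts. It is thus automatic for restless bandits. For unichain restless bandits, every critical budget in $(0,1)$ gives a gap of order $M^{-1/2}$ for some cost and initial distribution (see Proposition \ref{prop4.1}). The exponents in (ii) and (iii) are sharp for every $n$, and (ii) can fail without general position (see Proposition \ref{prop6.1}). We do not determine the worst-case exponent without general position.

The main difficulty is that nothing is assumed about the solution of the linear program. It may be nonunique, and it may switch infinitely often. The idea is that a degenerate basis has too few variables to hold the consumptions at their budgets, so the solution must pass through degeneracy quickly. For (ii), we bound the duration of each passage. We then sum over the passages without counting them, using the fact that the cost of a fluctuation is bounded by a Lipschitz function of time which vanishes between passages.

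Section \ref{sec2} describes the model, and Section \ref{sec3} contains the assumptions and the duality results we need. Section \ref{sec4} treats question (i), and Section \ref{sec5} treats (ii) and (iii). Section \ref{sec6} gives lower bounds for a controlled birth and death system.

\section{The control model and its linear program}\label{sec2}

A single copy is given by the data
$$\{S,\ (A(i),i\in S),\ q(j|i,a),\ c_0(i,a),\ (c_l(i,a),d_l,\ 1\leq l\leq N)\}.$$
Here $S=\{1,\ldots,n\}$ with $n\geq2$, the action sets $A(i)$ are finite, and $K:=\{(i,a):i\in S,\ a\in A(i)\}$. We suppose throughout that:
\begin{itemize}
\item $q(j|i,a)\geq0$ for $j\neq i$, and $\sum_jq(j|i,a)=0$;
\item the cost $c_0$ is real-valued, the consumptions $c_1,\ldots,c_N$ are nonnegative, and the budgets $d=(d_1,\ldots,d_N)$ are positive;
\item each $A(i)$ contains an idle action $0$, with $c_l(i,0)=0$ for $1\leq l\leq N$.
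\end{itemize}
A \emph{restless bandit} is the case $N=1$, $A(i)=\{0,1\}$, $c_1(i,a)=a$. Put $q^*:=\max_K|q(i|i,a)|$. Let $\Delta$ be the set of probability vectors on $S$, and $\Delta^\circ$ the set of those with positive entries. Fix a horizon $T>0$ and $\gamma\in\Delta$.

The \emph{$M$-system} is the CTMDP on $S^M$ in which the joint action $(a_1,\ldots,a_M)$, $a_m\in A(i_m)$, is admissible at $(i_1,\ldots,i_M)$ if
$$\frac1M\sum_{m=1}^Mc_l(i_m,a_m)\leq d_l,\qquad1\leq l\leq N.$$
Copy $m$ jumps to $j\neq i_m$ at rate $q(j|i_m,a_m)$, and the cost rate is $M^{-1}\sum_mc_0(i_m,a_m)$. The initial states are independent with law $\gamma$. We allow all randomized history-dependent policies $\pi$, that is, all predictable kernels concentrated on the admissible joint actions, as in \cite{wc}. The expected total cost on $[0,T]$ is denoted by $V^M(\pi)$.

Let $J$ be the disjoint union of $K$ and the set $\{1,\ldots,N\}$ of slack indices. Vectors in $\R^K$ are extended by zero to $\R^J$. For $y\in\R^J$ and $p,x\in\R^n$, define
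\begin{gather*}
(\Gamma_0y)(i):=\sum_ay(i,a),\qquad(\Gamma_1y)_l:=\sum_{i,a}c_l(i,a)y(i,a)+y_l,\qquad\Gamma:=\binom{\Gamma_0}{\Gamma_1},\\
(Qp)(i,a):=\sum_jq(j|i,a)p(j),\qquad b(x):=(x,(\one\cdot x)d).
\end{gather*}
The matrix $\Gamma$ has full row rank $\nu:=n+N$. For $x\in\Delta$, the set
$$\Y(x):=\{y\geq0:\Gamma y=b(x)\}$$
is a nonempty polytope. A \emph{feasible pair} on an interval consists of a Lipschitz function $x$ with values in $\Delta$ and a measurable function $y$ such that
$$\dot x(t)=Q^\top y(t),\qquad y(t)\in\Y(x(t))\quad\text{a.e.}$$
The linear program is
\begin{equation}\label{lp}
V(s,x_0):=\inf\left\{\int_s^Tc_0\cdot y\,dt:\ (x,y)\text{ is feasible on }[s,T],\ x(s)=x_0\right\}.
\end{equation}
For $(s,x_0)=(0,\gamma)$, the measure $T^{-1}y(t;i,a)dt$ is the occupation measure, in the sense of \cite{wc}, of the Markov policy $y(t;i,a)/x(t;i)$ for one copy. Thus (\ref{lp}) is the program of \cite{wc} with the constraints imposed at each time rather than in total.

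In the $M$-system, let $X_t\in\Delta$ be the empirical distribution of the states. Let $Y_t\in\Y(X_{t-})$ be the empirical distribution of the state-action pairs, averaged over the randomization of the policy and completed by the slacks. Then
$$Z_t:=X_t-X_0-\int_0^tQ^\top Y_u\,du$$
is a martingale. Its jumps have norm $\sqrt2/M$ and total rate at most $Mq^*$. Doob's inequality gives
\begin{equation}\label{doob}
E\sup_{s\leq u\leq t}|Z_u-Z_s|^2\leq8q^*(t-s)/M.
\end{equation}
Also $E|X_0-\gamma|^2\leq1/M$. Since $(EX_t,EY_t)$ is a feasible pair,
$$\gap(M):=\inf_\pi V^M(\pi)-V(0,\gamma)\geq0.$$
Below, $C$ and $c$ denote positive constants independent of $M$, which may change from line to line.

\section{Preliminaries}\label{sec3}

A subscript $B\subseteq J$ selects columns of a matrix or entries of a vector. We call $B$ \emph{covering} if it contains a pair $(i,a)$ for every $i\in S$. Put
$$\Lambda(\sigma):=\binom{\sigma\Gamma_0-Q^\top}{\Gamma_1}.$$
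We call $B$ \emph{deficient} if $\Lambda_B(\sigma)$ has rank less than $\nu$ for all real $\sigma$. In particular, every set with fewer than $\nu$ elements is deficient.

\begin{defn}\label{def3.1}
The vector $d$ is \emph{critical} if there are a deficient covering set $B$ and smooth functions $x,y$ on an open interval, with no sign restrictions, such that $y$ is supported on $B$ and
$$\one\cdot x=1,\qquad\Gamma y=(x,d),\qquad\dot x=Q^\top y.$$
\end{defn}

\begin{ass}\label{ass3.1}
The vector $d$ is not critical.
\end{ass}

This condition does not involve $c_0$, $T$ or $\gamma$. The model is \emph{unichain} if the generator $Q_f$ of every deterministic stationary policy $f$ has a unique invariant distribution $\bar x_f$. In that case let $d_f\in\R^N$ have entries $\sum_i\bar x_f(i)c_l(i,f(i))$.

\begin{lem}\label{lem3.1}
In a unichain model, the critical vectors lie in finitely many affine hyperplanes of $\R^N$. If $N=1$, then $d$ is critical if and only if $d=d_f$ for some $f$.
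\end{lem}

\begin{proof}
Let $B$ be deficient and covering, and choose $f$ whose graph is contained in $B$. A vector $y$ supported on $B$ is determined by $x=\Gamma_0y$ and by its entries $y'$ outside the graph of $f$. In these variables the equations of Definition \ref{def3.1} read
$$\dot x=Q_f^\top x+Fy',\qquad d=C_fx+Dy',$$
where the matrices are constant, the columns of $F$ sum to zero, and $C_f\bar x_f=d_f$.

Let $Q_0$ be the restriction of $Q_f^\top$ to $\one^\perp$, and put $\chi(\sigma):=\det(\sigma-Q_0)$. The unichain property gives $\chi(0)\neq0$. Define
$$W(\sigma):=C_f\,{\rm adj}(\sigma-Q_0)F+\chi(\sigma)D.$$
In the variables $(x,y')$, the Schur complement of $\sigma-Q_f^\top$ in $\Lambda_B(\sigma)$ is $W/\chi$. As $B$ is deficient, there is a nonzero polynomial row vector $\theta$ with $\theta W=0$. Dividing by a power of $\sigma$, we may suppose $\theta(0)\neq0$.

Write $\partial:=d/dt$. Any solution satisfies $(\partial-Q_0)(x-\bar x_f)=Fy'$, and hence $\chi(0)(d-d_f)=W(\partial)y'$. Applying $\theta(\partial)$ gives $\theta(0)(d-d_f)=0$. This is one hyperplane for each $B$, and it is the point $d_f$ when $N=1$. Conversely, the graph of $f$ and the constant function $x=\bar x_f$ show that $d_f$ is critical.
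\end{proof}

The second assumption is used only in Section \ref{sec5}.

\begin{ass}[General position]\label{ass3.2}
The matrix $\Gamma_B$ is nonsingular for every covering set $B$ with $\nu$ elements.
\end{ass}

\begin{rem}
Choose $f$ with graph in $B$. Up to sign, $\det\Gamma_B$ is the determinant of $N$ vectors, one for each remaining element of $B$. The vector is $(c_l(i,a)-c_l(i,f(i)))_{1\leq l\leq N}$ for a pair $(i,a)$, and a coordinate vector for a slack index. So Assumption \ref{ass3.2} holds for all consumptions outside a proper algebraic set. For $N=1$ it says that $c_1(i,\cdot)$ is injective for each $i$.
\end{rem}

For $x\in\Delta$ and $\kappa\in\R^K$, consider the finite linear program and its dual,
$$H(x,\kappa):=\min\{\kappa\cdot y:y\in\Y(x)\}=\max\{z\cdot b(x):\Gamma^\top z\leq\kappa\}.$$
Let $\Y^*(x,\kappa)$ be the set of minimizers. The dual polyhedron is pointed, and we let $\mathcal Z^*(x,\kappa)$ be the convex hull of its optimal vertices. A \emph{basis} is a set $B$ for which $\Gamma_B$ is square and nonsingular. It defines the linear maps
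$$y^B(x):=\Gamma_B^{-1}b(x),\qquad z^B(\kappa):=(\Gamma_B^\top)^{-1}\kappa_B,\qquad L_Bx:=Q^\top y^B(x),$$
where $y^B(x)$ is extended by zero outside $B$.

We use the sensitivity theorem of linear programming \cite[Theorem 10.5]{sch}. It gives a constant $C$, \emph{independent of $\kappa$}, such that
\begin{equation}\label{lip}
\dist(y,\Y^*(x',\kappa))\leq C|x'-x|\qquad\text{for all }x,x'\in\Delta\text{ and }y\in\Y^*(x,\kappa).
\end{equation}

\begin{defn}
An \emph{extremal} from $(s,x_0)$ consists of a feasible pair $(x,y)$ on $[s,T]$ with $x(s)=x_0$, a Lipschitz function $p$, and a Borel function $z=(w,v)$ with values in $\R^n\times\R^N$, such that, with $\kappa:=c_0+Qp$,
$$y\in\Y^*(x,\kappa),\qquad z\in\mathcal Z^*(x,\kappa),\qquad\dot p=-w\ \text{ a.e.},\qquad p(T)=0.$$
\end{defn}

After a change on a null set, $y$ is Borel and both inclusions hold at every time. The \emph{reduced cost} $r:=\kappa-\Gamma^\top z$ then satisfies $r\geq0$ and $r\cdot y=0$.

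\begin{lem}\label{lem3.2}
\begin{itemize}
\item[{\rm(a)}] There is an extremal from every $(s,x_0)\in[0,T]\times\Delta$. All extremals are bounded by one constant. A uniform limit of pairs $(x,p)$ belonging to extremals on $[s,T]$ also belongs to an extremal.
\item[{\rm(b)}] For an extremal from $(s,x_0)$ and any feasible pair $(x',y')$ on $[s,t]$,
\begin{equation}\label{id}
\int_s^tc_0\cdot(y'-y)\,du+\big[p\cdot(x'-x)\big]_s^t=\int_s^tr\cdot y'\,du.
\end{equation}
In particular, $(x,y)$ is optimal in {\rm(\ref{lp})}, and $p(s)$ is a subgradient of $V(s,\cdot)$ at $x_0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $H$ is continuous, and every dual vertex is one of the finitely many points $z^B(\kappa)$. Hence $\Y^*$ and $\mathcal Z^*$ have closed graphs and nonempty compact convex values. Moreover $|z|\leq C_1(1+|p|)$ on $\mathcal Z^*(x,c_0+Qp)$. So all extremals satisfy
\begin{equation}\label{pb}
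|p(t)|\leq e^{C_1(T-t)}-1.
\end{equation}
If $(x_k,p_k)$ converges uniformly, then by Mazur's lemma any weak limit of corresponding selections of $\Y^*$ and $\mathcal Z^*$ is a selection for the limit; see \cite[Section 1.4]{aub}. This proves the last assertion.

For existence, consider the compact convex set of $C_2$-Lipschitz pairs $(x,p)$ satisfying $\one\cdot x=1$ and (\ref{pb}). To such a pair assign all pairs
$$\Big(x_0+\int_s^tQ^\top y\,du,\ \int_t^Tw\,du\Big),$$
where $y$ and $(w,v)$ are measurable selections of $\Y^*$ and $\mathcal Z^*$ at $(x^+/(\one\cdot x^+),c_0+Qp)$. For large $C_2$ this correspondence maps the set into itself. It has nonempty convex values and a closed graph, so the Kakutani--Fan--Glicksberg theorem gives a fixed point. At a fixed point, $\dot x(t;i)\geq0$ a.e.\ on $\{x(t;i)<0\}$. Thus $x$ stays in $\Delta$, and we have an extremal.

(b) Since $\Gamma(y'-y)=(x'-x,0)$,
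$$c_0\cdot(y'-y)+\frac{d}{dt}\big(p\cdot(x'-x)\big)=\kappa\cdot(y'-y)-z\cdot\Gamma(y'-y)=r\cdot y'.$$
Integration gives (\ref{id}). The other claims follow by taking $t=T$, because $r\cdot y'\geq0$.
\end{proof}

An extremal defines a deterministic Markov policy for the $M$-system, which we call its \emph{tracking policy}. At time $t$, let $\hat y$ be the point of $\Y^*(X_{t-},\kappa(t))$ nearest to $y(t)$. Give each action $a\neq0$ to $\lfloor M\hat y(i,a)\rfloor$ of the copies in state $i$, taken in a fixed order, and let the others idle. This joint action is admissible because consumptions are nonnegative. For restless bandits it is a continuous-time form of the index policies of \cite{bs,ggy}.

Define the loss rate
$$\mathcal L(t,x'):=\min_{y'\in\Y(x')}r(t)\cdot y'=H(x',\kappa(t))-z(t)\cdot b(x').$$
By (\ref{lip}) and $r\cdot y=0$,
\begin{equation}\label{loss}
0\leq\mathcal L(t,x')\leq C|x'-x(t)|.
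\end{equation}

\begin{lem}\label{lem3.3}
Suppose that the tracking policy is used on $(s,t]$, and put $R:=\sup_{s\leq u\leq t}|X_u-x(u)|$. Then
$$ER^2\leq C\Big(E|X_s-x(s)|^2+\frac{t-s}{M}\Big),\qquad r(u)\cdot Y_u\leq\mathcal L(u,X_{u-})+\frac CM,$$
where $C$ does not depend on $s$, $t$ or the extremal. In particular, the tracking policy $\pi^*$ of an extremal from $(0,\gamma)$ satisfies
\begin{equation}\label{track}
V^M(\pi^*)-V(0,\gamma)\leq E\int_0^T\mathcal L(t,X_t)\,dt+\frac CM,\qquad ER^2\leq\frac CM.
\end{equation}
\end{lem}

\begin{proof}
Rounding gives $|Y_u-\hat y|\leq C/M$, and $r(u)\cdot\hat y=\mathcal L(u,X_{u-})$. By (\ref{lip}), $|Y_u-y(u)|\leq C|X_{u-}-x(u)|+C/M$. Gronwall's inequality and (\ref{doob}) give the bound on $R$. For (\ref{track}), apply (\ref{id}) to the pair $(EX,EY)$ on $[0,T]$.
\end{proof}

By (\ref{loss}) and (\ref{track}), we always have $\gap(M)=O(M^{-1/2})$.

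\section{Re-solving for the general case}\label{sec4}

We first show that at a noncritical budget the costate is unique, although the solution of (\ref{lp}) need not be.

\begin{lem}\label{lem4.1}
Suppose that Assumption \ref{ass3.1} holds. For $x_0\in\Delta^\circ$, all extremals from $(s,x_0)$ have the same function $p$. Its initial value $p(s)$ is continuous in $x_0\in\Delta^\circ$.
\end{lem}

\begin{proof}
We use the following observation twice. Let $\phi$ be Lipschitz, let $I$ be measurable, and let $\Phi$ be the smallest subspace containing $\phi(t)$ for a.e.\ $t\in I$. Then $\dot\phi(t)\in\Phi$ for a.e.\ $t\in I$, since a Lipschitz function has derivative zero a.e.\ on its zero set.

Take two extremals from $(s,x_0)$, the second marked by primes. Both are optimal, so (\ref{id}) gives $r'\cdot y=0$ a.e. Also $x(t)\geq e^{-q^*T}x_0$, so the support of $y(t)$ is covering. Fix a set $B$ such that $I:=\{t:{\rm supp}\,y(t)=B\}$ has positive measure.

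We claim that $B$ is not deficient. Let $\Xi$ be the smallest subspace containing $x(t)$ for a.e.\ $t\in I$. Consider the vectors $\xi\in\Xi$ for which some $\eta$ supported on $B$ satisfies $\Gamma\eta=b(\xi)$ and $Q^\top\eta\in\Xi$. They form a subspace, which contains $x(t)$ for a.e.\ $t\in I$ and hence equals $\Xi$. Choose $\eta=\eta(\xi)$ linearly, and solve $\dot\xi=Q^\top\eta(\xi)$ from a point of $\Xi\cap\Delta$. The solution satisfies the equations of Definition \ref{def3.1}. The claim now follows from Assumption \ref{ass3.1}.

Put $\phi:=p'-p$, and let $\Phi$ be as in the observation. Let $\mathcal W$ be the space of triples $(\phi_0,\phi_1,\mu)\in\Phi\times\Phi\times\R^N$ with
$$(Q\phi_0+\Gamma_0^\top\phi_1-\Gamma_1^\top\mu)_B=0.$$
Since $r_B=r'_B=0$ a.e.\ on $I$, we have $(\phi,\dot\phi,v'-v)\in\mathcal W$ a.e.\ on $I$. So the first projection maps $\mathcal W$ onto $\Phi$.

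If $\dim\mathcal W>\dim\Phi$, then for each $\sigma$ the space $\mathcal W$ has a nonzero element with $\phi_1=-\sigma\phi_0$. Then $(\phi_0,\mu)$ is a nonzero left null vector of $\Lambda_B(\sigma)$, contrary to the claim. Hence the projection is an isomorphism, and $|\dot\phi|\leq C|\phi|$ a.e.\ on $I$.

There are finitely many sets $B$, so such an inequality holds a.e.\ on $[s,T]$. As $\phi(T)=0$, we get $\phi=0$. Continuity follows from uniqueness, Lemma \ref{lem3.2}(a) and the Arzel\`a--Ascoli theorem.
\end{proof}

\begin{thm}\label{thm4.1}
Suppose that Assumption \ref{ass3.1} holds. Then, for every $c_0$, $T$ and $\gamma\in\Delta^\circ$,
$$\lim_{M\to\infty}\sqrt M\,\gap(M)=0.$$
\end{thm}

\begin{proof}
Fix an integer $m$, and put $h:=T/m$ and $t_k:=kh$. At time $t_{k-1}$, choose an extremal from $(t_{k-1},X_{t_{k-1}})$ and track it until $t_k$. Let $r^k$ be its reduced cost, and let $x_k,p_k$ be the values of its $x,p$ at $t_k$. Put $x_0:=\gamma$, and let $p_0$ be the initial costate from $(0,\gamma)$. Define
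$$e_k:=V(t_k,X_{t_k})-V(t_k,x_k)-p_k\cdot(X_{t_k}-x_k),\qquad0\leq k\leq m.$$
Apply (\ref{id}) on $[t_{k-1},t_k]$ to the conditional means of $(X,Y)$ given the history at $t_{k-1}$. The restriction of an extremal to $[t_k,T]$ is again an extremal, so we obtain
$$E\Big[\int_{t_{k-1}}^{t_k}c_0\cdot Y\,dt+V(t_k,X_{t_k})-V(t_{k-1},X_{t_{k-1}})\Big]=E\int_{t_{k-1}}^{t_k}r^k\cdot Y\,dt+Ee_k.$$
Also $EV(0,X_0)-V(0,\gamma)=Ee_0$. Summing, and using (\ref{loss}) and Lemma \ref{lem3.3}, we get
\begin{equation}\label{4.1}
\gap(M)\leq C\sqrt{h/M}+C/M+\sum_{k=0}^mEe_k,
\end{equation}
where $C$ does not depend on $m$.

Let $M\to\infty$ with $m$ fixed. We have $E|X_{t_k}-x_k|^2\leq C/M$, and $x_k\geq e^{-q^*h}X_{t_{k-1}}$ for $k\geq1$. So, with probability tending to one, all the points $x_k$ and $X_{t_k}$ lie in a fixed compact subset of $\Delta^\circ$. Let $p'_k$ be the initial costate of an extremal from $(t_k,X_{t_k})$. The subgradient inequalities give
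$$0\leq e_k\leq|p'_k-p_k|\,|X_{t_k}-x_k|.$$
The first factor is bounded, and it tends to zero in probability by Lemma \ref{lem4.1}. The Cauchy--Schwarz inequality yields $Ee_k=o(M^{-1/2})$. By (\ref{4.1}), $\limsup\sqrt M\gap(M)\leq C\sqrt h$, and $h$ can be taken arbitrarily small.
\end{proof}

For unichain restless bandits, every critical budget in $(0,1)$ is a true exception.

\begin{prop}\label{prop4.1}
Consider a unichain restless bandit with $d=d_f\in(0,1)$. Let $c_0(i,a):=I_{\{a\neq f(i)\}}$ and $\gamma:=\bar x_f$. Then $\gap(M)\geq cM^{-1/2}$ for all large $M$.
\end{prop}

\begin{proof}
Following $f$ gives $V(0,\gamma)=0$. Fix a policy $\pi$, and put $S_1:=\{i:f(i)=1\}$. A copy in $S_1$ is either active or incurs a cost. Hence
$$c_0\cdot Y_t\geq(X_{t-}(S_1)-d)^+.$$
Moreover $|Q^\top Y_t-Q_f^\top(X_{t-}-\gamma)|\leq C\,c_0\cdot Y_t$. By (\ref{doob}) and Gronwall's inequality,
$$E|X_t-X_0|\leq C\big(V^M(\pi)+\sqrt{h/M}\big)\qquad\text{for }t\leq h\leq T.$$
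The variable $MX_0(S_1)$ is binomial with parameters $M$ and $d$, so $E(X_0(S_1)-d)^+\geq cM^{-1/2}$. Integrating over $[0,h]$, we find
$$V^M(\pi)\geq h\big(cM^{-1/2}-CV^M(\pi)-C\sqrt{h/M}\big).$$
A small fixed $h$ gives the assertion.
\end{proof}

\begin{rem}\label{rem4.1}
(a) Re-solving the linear program is a standard device; see \cite{ggy,ggy2}. What is new in Theorem \ref{thm4.1} is that no condition on its solution is needed.

(b) There is no such theorem in discrete time. The following two-period example, of the type studied in \cite{ywy}, shows this. Take two states, $d=1/2$, and all copies initially in state 2. A copy moves to state 1 with probability $0.9$ if active and $0.2$ if idle. Activation costs $-1$ in state 1 and $0.35$ in state 2, and idling is free.

Let $\zeta$ be the fraction of copies in state 1 in the second period. For all data near these, the least relaxed first-period cost is a convex function of $E\zeta$, with a subgradient near $1/2$ at $d$. The least relaxed second-period cost is a convex function of $\zeta$, with one-sided slopes near $-1$ and $0$ at $d$. So the linear program chooses $E\zeta=d$, and every policy exceeds its value by at least $\frac14E|\zeta-d|\geq cM^{-1/2}$.
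\end{rem}

\section{Tracking for the case of general position}\label{sec5}

Under Assumption \ref{ass3.2}, the bases are exactly the covering sets with $\nu$ elements. Every smaller covering set is contained in a basis, and every larger one contains a basis. In this section we show that solving (\ref{lp}) once is then enough.

We begin with an estimate of the time that a trajectory can spend near a polyhedral piece of a hyperplane. For a unit vector $e$, the cone of aperture $\varepsilon$ about $e$ is
$$\mathcal K(e,\varepsilon):=\{u:\big|u-|u|e\big|\leq\varepsilon|u|\}.$$
If $u'\neq0$ and $|u-u'|\leq\varepsilon|u'|$, then $u\in\mathcal K(u'/|u'|,2\varepsilon)$. In particular, a matrix within $\varepsilon$ of the identity maps $\mathcal K(e,\varepsilon)$ into $\mathcal K(e,3\varepsilon)$.

\begin{lem}\label{lem5.1}
Let $\zeta$ be an absolutely continuous curve on a compact interval, with $\dot\zeta\in\mathcal K(e,\varepsilon)$ a.e. The interval can be divided into at most $2\lceil\varepsilon^{-2}\rceil+2$ subintervals, on each of which $\zeta$ stays in one cone of aperture $4\varepsilon$.
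\end{lem}

\begin{proof}
Let $|\zeta|$ attain its minimum $a$ at $t_0$. For $t\geq t_0$, put $s(t):=\int_{t_0}^t|\dot\zeta|$. Then $|\zeta(t)-s(t)e|\leq a+\varepsilon s(t)$. So $\zeta\in\mathcal K(e,4\varepsilon)$ on the interval where $s\geq a/\varepsilon$.

Divide the remaining times $t\geq t_0$ into at most $\lceil\varepsilon^{-2}\rceil$ intervals on which $s$ increases by at most $\varepsilon a$. On each of them $|\zeta(t)-\zeta(t')|\leq\varepsilon|\zeta(t')|$, which suffices. The times $t\leq t_0$ are treated in the same way, with $-e$ in place of $e$.
\end{proof}

The next proof uses a matrix form of P\'olya's factorization of a linear differential operator \cite{pol}, followed by the usual van der Corput argument for sublevel sets.

\begin{lem}\label{lem5.2}
Let $L$ be an $n\times n$ matrix and let $g_0,\ldots,g_k$ be linear forms on $\R^n$. Suppose that
\begin{equation}\label{obs}
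\max_{0\leq m<n}|g_0(L^mx)|\geq\delta>0\qquad\text{for all }x\in\Delta.
\end{equation}
Put $D(x):=|g_0(x)|+\sum_{j=1}^kg_j(x)^-$. For every $C_0$ there is a constant $C$ with the following property. If $I$ is an interval of length at most $T$, and $x:I\to\Delta$ is Lipschitz with $|\dot x-Lx|\leq C_0D(x)$ a.e., then
$$\Leb\{t\in I:D(x(t))\leq\rho\}\leq C\rho^{1/(n-1)}\qquad\text{for all }\rho>0.$$
\end{lem}

\begin{proof}
We use induction on $k$, and may take $I$ compact. Put $\varepsilon:=1/(4k+4)$ and $\varepsilon_0:=12^{-n}\varepsilon$.

\emph{Step 1: factorization.} Let $F:=(g_0,\ldots,g_k)$ and $\xi_m:=FL^mx$. Since $D(x)\leq C|\xi_0|$, we can write
$$\dot\xi_m=\xi_{m+1}+a_m(t)\xi_0,\qquad0\leq m<n,$$
with uniformly bounded measurable matrices $a_m$. By the Cayley--Hamilton theorem, $\xi_n$ is a linear combination of $\xi_0,\ldots,\xi_{n-1}$. So $\xi:=(\xi_0,\ldots,\xi_{n-1})$ solves $\dot\xi=\mathcal A(t)\xi$, where $\mathcal A$ is bounded, has identity blocks on the first superdiagonal, and vanishes above it.

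Let $[\cdot]_-$ denote the block lower triangular part, including the diagonal. Solve
$$\dot\Theta=-[\Theta\mathcal A\Theta^{-1}]_-\,\Theta,$$
starting from the identity. The solution is block lower triangular and stays near the identity for a time which does not depend on $x$. Cut $I$ into boundedly many intervals, restarting $\Theta$ on each. We may then suppose that $\Theta^{\pm1}$ and $W_m:=\Theta_{mm}\Theta_{m+1,m+1}^{-1}$ are within $\varepsilon_0$ of the identity. The function $\zeta:=\Theta\xi$ satisfies
$$\dot\zeta_m=W_m\zeta_{m+1}\quad(m\leq n-2),\qquad\dot\zeta_{n-1}=0,\qquad\zeta_0=\Theta_{00}\xi_0.$$

\emph{Step 2: subdivision.} The constant $\zeta_{n-1}$ lies in a cone of aperture $\varepsilon_0$. If $\zeta_{m+1}$ lies in a cone of aperture $\varepsilon'\geq\varepsilon_0$ on an interval, then $\dot\zeta_m$ lies in one of aperture $3\varepsilon'$. By Lemma \ref{lem5.1}, after a bounded number of cuts $\zeta_m$ lies in cones of aperture $12\varepsilon'$. Thus $I$ is a union of boundedly many intervals on which each of $\xi_0,\dot\zeta_0,\ldots,\dot\zeta_{n-2}$ stays in a cone of aperture $\varepsilon$. It suffices to treat one such interval.

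\emph{Step 3: induction.} Let $\xi_0\in\mathcal K(e,\varepsilon)$ on this interval, with $e=(e_0,\ldots,e_k)$. If $e_j\geq\varepsilon$ for some $j\geq1$, then $g_j(x)\geq0$ throughout. We may then delete $g_j$ without changing $D(x)$, and apply the induction hypothesis.

Otherwise, and always when $k=0$, we have $g_j(x)\leq2\varepsilon|\xi_0|$ for all $j\geq1$. So $|\xi_0|\leq D(x)+2k\varepsilon|\xi_0|$, and hence $|\zeta_0|\leq4D(x)$.

\emph{Step 4: the sublevel set.} By (\ref{obs}), $\max_m|\zeta_m|>\delta':=\delta/(3\sqrt n)$. Define $\theta$ by $\delta'\theta^{n-1}=4\rho$. The assertion is trivial if $\theta\geq1$, so let $\theta<1$, and put $\rho_m:=\delta'\theta^{n-1-m}$. Whenever $D(x)\leq\rho$, there is an $m\leq n-2$ with
$$|\zeta_m|\leq\rho_m,\qquad|\zeta_{m+1}|>\rho_{m+1}.$$
Let $e'$ be the axis of the cone containing $\dot\zeta_m$. Then $e'\cdot\zeta_m$ is nondecreasing, with derivative at least $|\zeta_{m+1}|/2$. So, for each $m$, these times have measure at most $4\rho_m/\rho_{m+1}=4\theta$. Summing over $m$ completes the proof.
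\end{proof}

We now locate the points where the loss rate is positive. A \emph{wall} is a covering set with $\nu-1$ elements. For a wall $B$, define
\begin{align*}
P_B&:=\{x\in\Delta:\text{some }y\in\Y(x)\text{ is supported on }B\},\\
G_B(\kappa)&:=\sup\Big\{\Big(1\wedge\min_{j\notin B}(\kappa-\Gamma^\top z)_j\Big)^+:\ \Gamma_B^\top z=\kappa_B\Big\}.
\end{align*}
If $\hat B\supset B$ is a basis, the supremum is over $z\in z^{\hat B}(\kappa)+\ker\Gamma_B^\top$. Thus $G_B$ is a supremum of uniformly Lipschitz functions of $\kappa$, and so is Lipschitz. The distance to an empty set is taken to be infinite.

\begin{lem}\label{lem5.3}
Suppose that Assumption \ref{ass3.2} holds. For every extremal, every $t$ and every $x'\in\Delta$,
$$\mathcal L(t,x')\leq C|x'-x(t)|\sum_{\text{\rm walls }B}G_B(\kappa(t))\,I_{\{\dist(x(t),P_B)\leq|x'-x(t)|\}}.$$
\end{lem}

\begin{proof}
We omit $t$. Let $z'$ be a dual vertex which is optimal at $x'$. Since $z$ is optimal at $x$,
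$$\mathcal L(t,x')=(z'-z)\cdot b(x')\leq(z'-z)\cdot(b(x')-b(x))\leq|z'-z|\,|x'-x|.$$
As $z\in\mathcal Z^*(x,\kappa)$, it is enough to bound $|z'-z''|$ for a vertex $z''$ which is optimal at $x$.

Consider the graph formed by the vertices and bounded edges of the dual polyhedron which are optimal at some point of the segment $[x,x']$. The graph of each optimal face is connected. The set of points of the segment at which a given vertex is optimal is closed, and these sets cover the segment. Since the segment is connected, so is the whole graph. Hence $|z'-z''|$ is at most the sum of the lengths of its edges.

For such an edge, let $B$ be the set of constraints which are tight on all of it. Then $\Gamma_B$ has rank $\nu-1$. The set $B$ is covering, since otherwise some coordinate $w(i)$ could decrease indefinitely within the edge. By Assumption \ref{ass3.2}, $B$ is a wall, and different edges give different walls. Complementary slackness shows that $P_B$ meets the segment, so $\dist(x,P_B)\leq|x'-x|$.

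For each $j\notin B$, the set $B\cup\{j\}$ is a basis. So the $j$th reduced cost varies along the edge with a slope which is bounded away from zero. Being nonnegative on the edge, at the midpoint it is at least $c$ times the length of the edge. The length is bounded because $\kappa$ is bounded. It is therefore at most $CG_B(\kappa)$.
\end{proof}

\begin{thm}\label{thm5.1}
Suppose that Assumptions \ref{ass3.1} and \ref{ass3.2} hold. For every $c_0$ and $T$ there is a constant $C$ such that, for all $\gamma\in\Delta$ and $M\geq1$, the tracking policy $\pi^*$ of any extremal from $(0,\gamma)$ satisfies
$$\gap(M)\leq V^M(\pi^*)-V(0,\gamma)\leq CM^{-n/(2n-2)}.$$
\end{thm}

\begin{proof}
Fix a wall $B$ with $P_B\neq\emptyset$, and write $G(t):=G_B(\kappa(t))$. We first prove that
\begin{equation}\label{margin}
\int_0^TG(t)\,I_{\{\dist(x(t),P_B)\leq\rho\}}\,dt\leq C\rho^{1/(n-1)}\qquad\text{for all }\rho>0.
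\end{equation}
Choose a basis $\hat B=B\cup\{j_0\}$. In Lemma \ref{lem5.2}, take $L:=L_{\hat B}$ and $g_0:=y^{\hat B}_{j_0}$, and let $g_1,\ldots,g_k$ be the forms $y_j^{\hat B}$, $j\in B$. Then $P_B=\{x:\one\cdot x=1,\ D(x)=0\}$. By Hoffman's error bound for linear inequalities,
$$cD(x)\leq\dist(x,P_B)\leq CD(x)\qquad\text{on }\Delta.$$
Suppose that $g_0(L^mx)=0$ for some $x\in\Delta$ and all $m<n$. Then $y^{\hat B}(e^{tL}x)$ is supported on $B$ for all $t$, and $d$ is critical. So (\ref{obs}) holds by compactness.

If $G(t)>0$, some dual feasible point has reduced cost vanishing exactly on $B$. Hence $\Y^*(x',\kappa(t))=\{y^{\hat B}(x')\}$ for every $x'\in P_B$. Taking $x'$ nearest to $x(t)$ and using (\ref{lip}), we obtain
$$|y(t)-y^{\hat B}(x(t))|\leq C\dist(x(t),P_B).$$
Therefore $|\dot x-Lx|\leq C_0D(x)$ a.e.\ on $\{G>0\}$, where $C_0$ does not depend on the size of $G$.

By Lemma \ref{lem5.2}, each component $I$ of $\{G>0\}$ contributes at most $C\rho^{1/(n-1)}\sup_IG$ to (\ref{margin}). Unless $I=[0,T]$, the Lipschitz function $G$ vanishes at an endpoint of $I$, so $\sup_IG\leq C\Leb(I)$. Thus $\sum_I\sup_IG\leq1+CT$, however many components there are. This proves (\ref{margin}).

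Let $R:=\sup_t|X_t-x(t)|$. Lemma \ref{lem5.3} and (\ref{margin}) give, on every sample path,
$$\int_0^T\mathcal L(t,X_t)\,dt\leq CR^{n/(n-1)}.$$
Since $n/(n-1)\leq2$, the theorem follows from (\ref{track}) and Jensen's inequality. None of the constants depends on $\gamma$.
\end{proof}

We turn to typical data. For each $B\subseteq J$ with $\nu+1$ elements, choose a polynomial vector $h^B(\sigma)$, supported on $B$, such that $\Lambda(\sigma)h^B(\sigma)=0$ and $h^B(0)\neq0$. Since $\Gamma_1h^B(0)=0$, the restriction of $h^B(0)$ to $K$ is nonzero. So the condition
\begin{equation}\label{cost}
h^B(0)\cdot c_0\neq0\qquad\text{for all such }B
\end{equation}
excludes only finitely many hyperplanes of $\R^K$.

A basis $B$ is called \emph{strict} at time $t$ if
\begin{equation}\label{strict}
y^B_j(x(t))>0\quad(j\in B),\qquad\big(\kappa(t)-\Gamma^\top z^B(\kappa(t))\big)_j>0\quad(j\notin B).
\end{equation}
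Both finite programs then have unique solutions, so at most one basis is strict. Let $w^B$ be the first $n$ entries of $z^B$. While $B$ is strict,
\begin{equation}\label{flow}
\dot x=L_Bx,\qquad\dot\kappa=L'_B\kappa:=-Qw^B(\kappa).
\end{equation}
The next proof compares leading terms on one side of a given time. This idea goes back to Miller \cite{mill} for unconstrained CTMDPs and is used in \cite{cps} for conewise linear systems.

\begin{lem}\label{lem5.4}
Suppose that Assumptions \ref{ass3.1} and \ref{ass3.2} and condition {\rm(\ref{cost})} hold, and that $\gamma\in\Delta^\circ$. Along any extremal from $(0,\gamma)$, some basis is strict at all but finitely many times.
\end{lem}

\begin{proof}
Note that $x(t)\in\Delta^\circ$ for all $t$. We start with three facts.

(A) \emph{On no interval is $y$ supported on a fixed set with fewer than $\nu$ elements.} Such a set would be covering and contained in a basis $B$. Then $y=y^B(x)$ and $\dot x=L_Bx$, which makes $d$ critical.

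(B) \emph{On no interval does $r$ vanish on a fixed set $B$ with $\nu+1$ elements.} Indeed, $r=c_0+Qp+\Gamma_0^\top\dot p-\Gamma_1^\top v$. Applying $h^B(-d/dt)^\top$ in the sense of distributions would give $0=h^B(0)\cdot c_0$.

(C) Fix $t_0$, and write $t=t_0+\tau$ with $\tau\downarrow0$. \emph{Let $L,F$ be linear, and let $u$ be Lipschitz with $|\dot u-Lu|\leq C|Fu|$. Then either $Fu=0$ for all small $\tau$, or $Fu/\tau^k$ has a nonzero limit for some integer $k\geq0$.} To see this, put $u^0:=e^{\tau L}u(t_0)$. Gronwall's inequality gives $|u-u^0|\leq C\int_0^\tau|Fu^0|$, and $Fu^0$ is analytic.

We show that one basis is strict for all small $\tau>0$. The same argument works to the left of $t_0$, and compactness then gives the lemma.

\emph{The induction.} We maintain sets $B^-\subseteq B^+\subseteq J$ such that, for small $\tau>0$, the vector $r$ vanishes on $B^-$ and $y$ is supported on $B^+$. Put
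$$I:=B^+\setminus B^-,\qquad U:=\{h_I:\Gamma h=0,\ h\text{ is supported on }B^+\}.$$
Then $U^\perp=\{\Gamma_I^\top z:\Gamma_{B^-}^\top z=0\}$. Let $\alpha$ be the orthogonal projection of $y_I$ onto $U^\perp$, and $\beta$ that of $r_I$ onto $U$. The vector $\alpha$ depends only on $\Gamma y$, so it is a fixed linear function of $x$. Similarly $\beta$ is a fixed linear function of $\kappa$, because $h_I\cdot r_I=h\cdot\kappa$ for the vectors $h$ above.

We also maintain integers $k_1,k_2\geq0$ such that
\begin{equation}\label{inv}
y_I=O(\tau^{k_1}),\qquad r_I=O(\tau^{k_2}),\qquad\alpha/\tau^{k_1}\to\hat\alpha,\qquad\beta/\tau^{k_2}\to\hat\beta.
\end{equation}
Finally, either $B^-$ is covering, or $B^-=\emptyset$ and $k_1=0$. We start with $B^-=\emptyset$, $B^+=J$ and $k_1=k_2=0$.

Every limit point of $(y_I/\tau^{k_1},r_I/\tau^{k_2})$ solves
\begin{equation}\label{lcp}
\hat y\in\hat\alpha+U,\qquad\hat r\in\hat\beta+U^\perp,\qquad\hat y\geq0,\qquad\hat r\geq0,\qquad\hat y\cdot\hat r=0.
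\end{equation}
These are the optimality conditions of a pair of dual linear programs. By strict complementarity \cite[Section 7.9]{sch}, there is a partition $I=I_1\cup I_2$ with two properties. Every solution has $\hat y$ supported on $I_1$ and $\hat r$ supported on $I_2$. Some solution, which we now denote by $(\hat y,\hat r)$, has exactly these supports.

Put $B:=B^-\cup I_1$. This set is covering: either $B^-$ is, or $I_1$ supports a point of $\Y(x(t_0))$.
\begin{itemize}
\item If $|B|\geq\nu$, then $\Gamma_B$ has full row rank, so $\hat r$ is unique in (\ref{lcp}). Hence $r>0$ and $y=0$ on $I_2$ for small $\tau$.
\item If $|B|\leq\nu$, then $\Gamma_B$ has full column rank, so $\hat y$ is unique. Hence $y>0$ and $r=0$ on $I_1$ for small $\tau$.
\end{itemize}

\emph{Case $|B|=\nu$.} Both conclusions hold, so $y=y^B(x)$, $z=z^B(\kappa)$, and (\ref{flow}) is satisfied. The functions in (\ref{strict}) are nonnegative and extend analytically to $\tau=0$. None vanishes identically, by (A) and (B). So $B$ is strict for small $\tau>0$, and we stop.

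\emph{Case $|B|>\nu$.} Replace $B^+$ by $B$, so that $I$ becomes $I_1$. Denote the new objects by $U',\alpha',\beta'$. The space $U'$ consists of the elements of $U$ which vanish on $I_2$. So every limit point of $y_{I_1}/\tau^{k_1}$ lies in $\hat y_{I_1}+U'$, and $\alpha'/\tau^{k_1}$ converges.

Let $\bar y$ be the sum of $\alpha'$ and the projection of $\tau^{k_1}\hat y_{I_1}$ onto $U'$. Then $\bar y/\tau^{k_1}\to\hat y_{I_1}>0$ and $\bar y-y_{I_1}\in U'$. Therefore
$$c\tau^{k_1}|r_{I_1}|\leq\bar y\cdot r_{I_1}=(\bar y-y_{I_1})\cdot r_{I_1}=(\bar y-y_{I_1})\cdot\beta'\leq C\tau^{k_1}|\beta'|.$$
Thus $|r_B|\leq C|\beta'|$. For a basis $B'\subset B$ this gives $|z-z^{B'}(\kappa)|\leq C|\beta'|$, and so $|\dot\kappa-L'_{B'}\kappa|\leq C|\beta'|$. By (B) and (C), there is a new $k_2$ for which $\beta'/\tau^{k_2}$ has a nonzero limit. This restores (\ref{inv}).

\emph{Case $|B|<\nu$.} Replace $B^-$ by $B$, so that $I$ becomes $I_2$. The new space $(U')^\perp$ consists of the elements of $U^\perp$ which vanish on $I_1$. Exchanging $(y,\alpha,U)$ with $(r,\beta,U^\perp)$ in the previous case shows that $\beta'/\tau^{k_2}$ converges and that $|y_{I_2}|\leq C|\alpha'|$. For a basis $B'\supset B$ this gives $|\dot x-L_{B'}x|\leq C|\alpha'|$. By (A) and (C), there is a new $k_1$ for which $\alpha'/\tau^{k_1}$ has a nonzero limit. Again (\ref{inv}) is restored.

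\emph{Termination.} A step leaves $I$ unchanged only if $I_2=\emptyset$ in the second case, which forces $\hat\beta=0$, or $I_1=\emptyset$ in the third, which forces $\hat\alpha=0$. Such a step makes the limit in question nonzero and does not change the other one. So at least one of any three consecutive steps shrinks $I$. The procedure therefore reaches the case $|B|=\nu$.
\end{proof}

\begin{thm}\label{thm5.2}
Suppose that Assumptions \ref{ass3.1} and \ref{ass3.2} hold, and fix $T$. For Lebesgue almost every $(\gamma,c_0)\in\Delta\times\R^K$, the tracking policy $\pi^*$ of any extremal from $(0,\gamma)$ satisfies
$$\gap(M)\leq V^M(\pi^*)-V(0,\gamma)=O(1/M).$$
The implied constant may depend on $(\gamma,c_0)$.
\end{thm}

\begin{proof}
We may suppose that $\gamma\in\Delta^\circ$ and that (\ref{cost}) holds. By Lemma \ref{lem5.4}, there are finitely many times $t_1<\cdots<t_{m-1}$ in $(0,T)$ at which no basis is strict. Put $t_0:=0$ and $t_m:=T$. On each interval $(t_{k-1},t_k)$ a single basis $B_k$ is strict. Call the extremal \emph{tangent} if, for some $k$ and some $j\in B_k$, one of the points $x(t_{k-1})$, $x(t_k)$ lies in
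$$\mathcal N:=\{x:\one\cdot x=1,\ y_j^{B_k}(x)=0,\ y_j^{B_k}(L_{B_k}x)=0\}.$$

\emph{Step 1: the bound for a nontangent extremal.} All zeros of the functions $y_j^{B_k}(x(t))$, $j\in B_k$, on $[t_{k-1},t_k]$ are then simple. Let $\mu(t):=\min_{j\in B_k}y_j(t)$ on $(t_{k-1},t_k)$. It follows that $\Leb\{\mu\leq\rho\}\leq C\rho$ for all $\rho>0$.

If $\mu(t)>C|x'-x(t)|$ with $C$ large enough, then $y^{B_k}(x')\geq0$, and so $\mathcal L(t,x')=0$. With (\ref{loss}), this gives $\int_0^T\mathcal L(t,X_t)dt\leq CR^2$. Now (\ref{track}) gives the bound $O(1/M)$.

\emph{Step 2: the data of tangent extremals form a null set.} At a point of tangency $x$ is positive, so $B_k\setminus\{j\}$ is a wall. If $\mathcal N$ were equal to $\{x:\one\cdot x=1,\ y_j^{B_k}(x)=0\}$, this nonempty affine space would be invariant under $\dot x=L_{B_k}x$, and $d$ would be critical. For the same reason $y_j^{B_k}$ is not the zero form. Hence $\dim\mathcal N\leq n-3$.

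At each $t_k$ with $0<k<m$, one of the forms in (\ref{strict}) for $B_k$ vanishes, and so does one for $B_{k+1}$. Fix the number $m$, the bases, these forms, the space $\mathcal N$, and the index $k_*$ with $x(t_{k_*})\in\mathcal N$. There are countably many such choices.

Let $\mathcal E:=\{x:\one\cdot x=1\}\times\R^K$. An initial point in $\mathcal E$ and times $0<t_1<\cdots<t_{m-1}<T$ generate a path $(x,\kappa)$ by (\ref{flow}). Its values at the times $t_k$, and at the midpoints between them, are analytic functions of these parameters. Let $\Omega$ be the set of parameters such that:
\begin{itemize}
\item each chosen form vanishes at its time $t_k$, and is nonzero at the midpoint of the interval of its basis;
\item $x(t_{k_*})\in\mathcal N$.
\end{itemize}
The set $\Omega$ is semianalytic, and hence a countable union of analytic submanifolds \cite{bm}.

Consider the map from $\Omega$ to $\R\times\mathcal N\times\R^K$ given by $(t_{k_*},x(t_{k_*}),\kappa(t_{k_*}))$. Its fibres are countable. Indeed, given this triple, each neighbouring time is either $0$, or $T$, or a zero of a known analytic function which is not identically zero. We can repeat this argument in both directions until the whole path is determined.

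By the constant rank theorem, each submanifold of $\Omega$ therefore has dimension at most
$$1+(n-3)+|K|=\dim\mathcal E-1.$$
So the image of $\Omega$ under the analytic map $(x(0),\kappa(T))$ is a null subset of $\mathcal E$. For an extremal, $(x(0),\kappa(T))=(\gamma,c_0)$. This completes the proof.
\end{proof}

\begin{rem}
(a) Consider a unichain restless bandit with $0<d<1$. Lemma \ref{lem3.1}, Proposition \ref{prop4.1} and Theorems \ref{thm5.1} and \ref{thm5.2} give the following alternative. If $d$ is one of the at most $2^n$ numbers $d_f$, the gap is of order $M^{-1/2}$ for some $(\gamma,c_0)$. Otherwise it is $O(M^{-n/(2n-2)})$ for all $(\gamma,c_0)$ and $O(1/M)$ for almost all.

(b) The nondegeneracy conditions of \cite{zf,ggy,ggy2} are required in every period. Here they may fail at isolated times, and they do so for open sets of data. Proposition \ref{prop6.1}(b) below gives such a set, on which the gap is of exact order $1/M$.
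\end{rem}

\section{An Example}\label{sec6}

\begin{exm}[A controlled birth and death system]\label{exm6.1}
Each copy is a queue with levels $1,\ldots,n$. It moves up at rate $\lambda>0$ from levels $i<n$, and down at rate $\mu>0$ from levels $i>1$. Let $Q_0$ be this generator and $\bar x$ its invariant distribution. There is one budget, and $c_1(i,a):=I_{\{a=1\}}$. Action 1 represents the assignment of an overflow unit. We consider two versions.
\begin{itemize}
\item[(C1)] $A(i)=\{0,1\}$ for all $i$, and the actions do not affect the rates.
\item[(C2)] As in (C1), but state 1 has a third action 2, which changes its birth rate to $2\lambda$.
\end{itemize}
Both versions are unichain, so only finitely many budgets are critical. Assumption \ref{ass3.2} holds under (C1). It fails under (C2), because actions 0 and 2 have the same consumption.
\end{exm}

\begin{prop}\label{prop6.1}
Fix $T>0$. Under {\rm(C1)}, let $d\neq\bar x(n)$ be sufficiently close to $\bar x(n)$. Then $d$ is not critical, and statements {\rm(a)} and {\rm(b)} below hold. All inequalities are for large $M$.
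\begin{itemize}
\item[{\rm(a)}] For some $c_0$ and $\gamma\in\Delta^\circ$, we have $\gap(M)\geq cM^{-n/(2n-2)}$.
\item[{\rm(b)}] For all $(\gamma,c_0)$ in a nonempty open set, we have $\gap(M)\geq c/M$.
\item[{\rm(c)}] Under {\rm(C2)} with $n\geq3$, there are a noncritical $d$, a cost $c_0$ and $\gamma\in\Delta^\circ$ for which $\gap(M)\geq cM^{-(n-1)/(2n-3)}$.
\end{itemize}
\end{prop}

\begin{proof}
Under (C1), let $c_0$ be close to the indicator function of the pair $(n,0)$. The finite program allocates the budget in decreasing order of the savings $(c_0(i,0)-c_0(i,1))^+$. Let $\theta_1\geq\cdots\geq\theta_n$ be these savings, put $\theta_{n+1}:=0$, and let $S_k$ consist of the first $k$ states in this order. Then
$$H(x,c_0)=\sum_ic_0(i,0)x(i)-\sum_{k=1}^n(\theta_k-\theta_{k+1})\min\{x(S_k),d\}.$$
Here $S_1=\{n\}$ and $\theta_1-\theta_2\geq1/2$. So $H(x,c_0)-\frac12(x(n)-d)^+$ is convex in $x$.

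Under every policy the copies are independent, with law $x(t)=e^{tQ_0^\top}\gamma$. By Jensen's inequality,
$$\gap(M)\geq\frac12\int_0^T\Big(E(X_t(n)-d)^+-(x(t;n)-d)^+\Big)dt.$$
The integrand equals $\min\{E(X_t(n)-d)^+,E(X_t(n)-d)^-\}$. By the Berry--Esseen theorem, it is at least $cM^{-1/2}$ whenever $|x(t;n)-d|\leq M^{-1/2}$. Hence
\begin{equation}\label{6.1}
\gap(M)\geq cM^{-1/2}\Leb\{t:|x(t;n)-d|\leq M^{-1/2}\}.
\end{equation}

(a) Since $Q_0$ is tridiagonal, the equations
$$u(n)=d-\bar x(n),\qquad((Q_0^\top)^ku)(n)=0\quad(1\leq k\leq n-2),\qquad\one\cdot u=0$$
determine $u(n),u(n-1),\ldots,u(1)$ in turn, and $|u|\leq C|d-\bar x(n)|$. For $d$ close to $\bar x(n)$, the vector $\gamma:=\bar x+e^{-TQ_0^\top/2}u$ lies in $\Delta^\circ$. Then $|x(t;n)-d|\leq C|t-T/2|^{n-1}$, and (\ref{6.1}) gives (a).

(b) Define $\gamma$ in the same way from the vector $u$ with $u(n)=-u(n-1)=d-\bar x(n)$ and all other entries zero. Then $x(t;n)-d$ has a simple zero at $T/2$. It therefore changes sign for all nearby initial distributions. Since $x$ is Lipschitz, (\ref{6.1}) gives (b).

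(c) Mixing actions 0 and 2 gives any birth rate in $[\lambda,2\lambda]$ in state 1. The invariant probability of state $n$ is continuous and strictly increasing in this rate. Choose the rate so that the invariant distribution $\gamma$ has a noncritical value $d:=\gamma(n)$. Let $c_0(n,0):=1$, $c_0(n,1):=-1$, and $c_0:=0$ elsewhere. For $y\in\Y(x)$ we have $c_0\cdot y\geq|x(n)-d|-d$, and a stationary feasible pair attains the cost rate $-d$. Hence every policy satisfies
\begin{equation}\label{6.2}
V^M(\pi)-V(0,\gamma)\geq E\int_0^T|X_t(n)-d|\,dt.
\end{equation}

Put $k:=n-1$, $u_m:=Q_0^mI_{\{n\}}$ and $\xi_m:=u_m\cdot X$. For $m\leq k-2$, the function $u_m$ vanishes at states 1 and 2. So, whatever the policy,
$$d\xi_m=\xi_{m+1}\,dt+u_m\cdot dZ\qquad(m\leq k-2),$$
while $\xi_{k-1}$ has bounded drift. Let $\nabla_h^k$ be the $k$th forward difference in time with step $h$. It annihilates polynomials of degree less than $k$. Repeated integration and (\ref{doob}) give, for $t\leq T-kh$,
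$$E\big|\nabla_h^kX_t(n)-\nabla_h^kZ_t(n)\big|\leq C\big(h^k+h\sqrt{h/M}\big).$$

The variable $\eta:=\nabla_h^kZ_t(n)$ is a sum of $k$ consecutive martingale increments with fixed nonzero coefficients. Copies leave state $n$ at rate $\mu$, and $EX_s(n)\geq de^{-\mu T}$ for all $s$. Hence $E\eta^2\geq ch/M$. The number of jumps in $[t,t+kh]$ is dominated by a Poisson variable of mean $CMh$. If $Mh\geq1$, the Burkholder--Davis--Gundy inequality therefore gives $E\eta^4\leq C(h/M)^2$. By H\"older's inequality,
$$E|\eta|\geq(E\eta^2)^{3/2}(E\eta^4)^{-1/2}\geq c\sqrt{h/M}.$$

Take $h:=\varepsilon M^{-1/(2k-1)}$ with a small fixed $\varepsilon>0$. Then $h^k=\varepsilon^{k-1/2}\sqrt{h/M}$, and $Mh\to\infty$ because $k\geq2$. So, for large $M$ and uniformly in $t$ and $\pi$,
$$\sum_{j=0}^k\binom kjE|X_{t+jh}(n)-d|\geq E|\nabla_h^kX_t(n)|\geq cM^{-k/(2k-1)}.$$
Integrating over $t\in[0,T-kh]$ and using (\ref{6.2}) proves (c).
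\end{proof}

\begin{rem}
(a) Parts (a) and (b) hold against all randomized history-dependent policies. So the exponents in Theorems \ref{thm5.1} and \ref{thm5.2} cannot be improved for any $n\geq2$.

(b) For $n\geq3$ we have $(n-1)/(2n-3)<n/(2n-2)$. Thus part (c) shows that Assumption \ref{ass3.2} cannot be omitted from Theorem \ref{thm5.1}, although Theorem \ref{thm4.1} still applies. We do not know whether the gap in Theorem \ref{thm4.1} always improves on $M^{-1/2}$ by a power of $M$.
\end{rem}

\end{document}
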